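\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pr}[thm]{Proposition}
\newtheorem{lm}[thm]{Lemma}
\newtheorem{df}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Gr}{\operatorname{Gr}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\cl}{\operatorname{cl}}
\begin{document}

\begin{center}
\textbf{ON STRUCTURAL STABILITY AND GRAPHICAL REGULARITY}

\textbf{OF GENERIC SMOOTH EQUILIBRIUM CONSTRAINTS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent{\small\textbf{Abstract:} We consider nonconvex parametric vector optimization problems and generalized Nash games in any finite dimensions. The data are $C^\infty$, the ordering and constraint sets are semialgebraic, and decisions and parameters range over compact semialgebraic sets. For an open and dense set of data, the graph of the global solution map is structurally stable: a small smooth perturbation moves it by a bi-Lipschitz homeomorphism of the ambient space, which depends on the perturbation in a Lipschitz way. No constraint qualification is assumed. Consequently, graphical regularity with respect to perturbations of the data is generic, whereas metric regularity at fixed parameter is not. In vector optimization with solid pointed convex ordering and constraint cones, the Hausdorff distance between the graphs is generically controlled by the $C^2$ norm of the perturbation, and the $C^1$ norm does not suffice.}

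\bigskip

\noindent{\small\textbf{Keywords:} equilibrium constraints $\cdot$ graphical regularity $\cdot$ structural stability $\cdot$ vector and bilevel optimization}

\bigskip

\noindent{\small\textbf{Mathematics Subject Classification (2020):} 90C31 $\cdot$ 49J53 $\cdot$ 90C29 $\cdot$ 58K25}

\section{Introduction and motivation}

Optimality conditions for programs with equilibrium constraints are often obtained by penalization, and this requires some regularity of the constraint system. For a system $0\in H(x,p)$ with solution map $S(p)=\{x\mid 0\in H(x,p)\}$, Durea and Strugariu \cite{DS} singled out two inequalities that serve this purpose. They are metric regularity,
\begin{equation}
d(x,S(p))\leq r\,d(0,H(x,p)), \label{met}
\end{equation}
and graphical regularity,
\begin{equation}
d((p,x),\Gr S)\leq r\,d((x,p,0),\Gr H). \label{gra}
\end{equation}
In \cite{DS} both are derived, around a point of the graph, from the openness of $H$ with respect to $x$.

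In this paper we ask whether these inequalities hold for typical data when $S(p)$ is the set of global solutions of a nonconvex problem. The first can fail on an open set of data. The second holds generically, because the whole graph of $S$ is generically stable under perturbations.

\bigskip

We write $|\cdot|$ for Euclidean norms and $\nabla h$ for the Jacobian matrix of $h$. The space $\mathcal{C}=C^\infty(\R^N,\R^q)$ carries its usual topology, given by the seminorms
\[
\|h\|_k=\max\{|\partial^\gamma h(v)|\mid |\gamma|\leq k,\ |v|\leq k\}.
\]
Its subspace of polynomial maps of degree at most $\ell$ is denoted by $\mathcal{P}_\ell$ and is given a Euclidean norm. The union of these subspaces is dense in $\mathcal{C}$.

Our model problem is the following. Let $X\subset\R^n$ and $P\subset\R^d$ be compact semialgebraic sets, and let $\Theta\subset\R^{q_1}$ and $D\subset\R^{q_2}$ be arbitrary semialgebraic sets. Put $N=n+d$ and $q=q_1+q_2$. For $h=(f,g)\in\mathcal{C}$ and $p\in P$ consider
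\[
(P_p):\quad \min f(x,p)\ \text{ subject to }\ x\in X,\ g(x,p)\in D.
\]
A feasible point $x$ is a solution, written $x\in S_h(p)$, if no feasible $u$ satisfies $f(x,p)-f(u,p)\in\Theta$. For a semialgebraic ordering cone $K$, the choices $\Theta=K\setminus\{0\}$ and $\Theta=\inte K$ give the Pareto and the weak Pareto solutions. The choice $\Theta=(0,\infty)$ gives scalar global minimizers. The set $D$ can express equality, inequality, semidefinite or complementarity constraints. We study the solution graph and the parametric Pareto front,
\[
G(h)=\{(x,p)\mid p\in P,\ x\in S_h(p)\},\qquad
\mathcal{F}(h)=\{(f(x,p),p)\mid (x,p)\in G(h)\}.
\]
Thus $G(h)$ is the feasible set of a bilevel program with lower level $(P_p)$. It need not be closed. Given a normed space $Y\subset\mathcal{C}$ of perturbations, it is described by $0\in H(x,p)$, where
\begin{equation}
H(x,p)=\{\psi\in Y\mid (x,p)\in G(h+\psi)\}. \label{defH}
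\end{equation}

As an illustration, take $X=P=[-1,1]$, no constraint $g$, and any scalar $f$ close to $px-x^2$. By strict concavity, only $\pm1$ can be minimizers. The function $\theta(p)=f(1,p)-f(-1,p)$ is increasing and has a zero $p_f$. For $p>p_f$ we have $d(1,S_f(p))=2$, although $1$ is a minimizer after the perturbation $-\theta(p)x/2$, which tends to $0$ as $p\downarrow p_f$. Hence, if $Y$ contains the linear functions, (\ref{met}) fails around $(1,p_f)$ for all these $f$. The graph, on the other hand, is always a pair of segments whose endpoints move only slightly. This suggests the next notion.

\begin{df}\label{stable}
A family of sets $A(h)\subset\R^m$, $h\in\mathcal{C}$, is Lipschitz structurally stable at $\overline{h}$ if there are $k\in\mathbb{N}$, $\delta,L>0$ and homeomorphisms $T_h$ of $\R^m$, defined for $\|h-\overline{h}\|_k<\delta$, such that:

(i) $T_{\overline{h}}$ is the identity and $T_h(A(\overline{h}))=A(h)$;

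(ii) $T_h$ and $T_h^{-1}$ are $L$-Lipschitz;

(iii) $|T_h(\xi)-T_{h'}(\xi)|\leq L\|h-h'\|_k$ for all such $h,h'$ and all $\xi\in\R^m$.
\end{df}

For the model problem, our main result reads as follows.

\begin{thm}\label{main}
Let $X,P$ be compact semialgebraic sets and let $\Theta,D$ be semialgebraic sets, of any dimensions. There is an open dense set $\mathcal{U}\subset\mathcal{C}$ at every point of which $G$ and $\mathcal{F}$ are Lipschitz structurally stable. For $h\in\mathcal{U}$, each of the sets $G(h)$ and $\mathcal{F}(h)$ has a finite Whitney stratification by $C^\infty$ manifolds, and is the image of a semialgebraic set under a bi-Lipschitz homeomorphism of the ambient space.
\end{thm}

For finitely many smooth equalities and inequalities, stability is governed by the Mangasarian--Fromovitz condition; see Robinson \cite{Rob} for the metric theory and Guddat, Jongen and R\"uckmann \cite{GJR} for the topological one. Much less is known when the constraint is global optimality. Jongen and Shikhman \cite{JS} described the generic bilevel feasible set for a scalar objective and one parameter, and explained the obstacles in higher dimensions; see also \cite{DJS}. The generic error bound of Ke, Yao, Ye and Zhang \cite{KYYZ} is also for one parameter. Bolte, L\^e, Pauwels and Vaiter \cite{BLPV} recall that smooth bilevel constraints can express any closed set, and point out the lack of a usable generic qualification condition. In vector optimization, following Smale \cite{Sma}, de Melo \cite{Mel} stratified the local Pareto optima of a generic unconstrained map.

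For tame data and finite-dimensional perturbations, generic regularity follows from the Sard theorems of Ioffe \cite{Iof} and of Drusvyatskiy, Ioffe and Lewis \cite{DIL}. There are also tameness results for generic smooth functions \cite{Gri,LeG}. However, every open subset of $\mathcal{C}$ contains maps that are not tame, so these results do not give stability under all smooth perturbations. To our knowledge, Theorem \ref{main} is new already for scalar problems with parameter-dependent inequality constraints and $d\geq2$.

The proof replaces $h$, separately at each point $\xi$, by a polynomial $\Pi_h(\xi)$ of bounded degree that gives the same answer to the question whether $\xi$ is a solution. This polynomial depends smoothly on $\xi$, so $G(h)$ is a smooth slice of one fixed semialgebraic set. Several ideas are borrowed. Generic finiteness of singularities and reduction to polynomial models come from the theory of Thom, Mather and Tougeron \cite{GWPL,Tou}. Division is used to eliminate quantifiers by Denef and van den Dries \cite{DD}, and detecting nonempty sets by critical points is standard in real algebraic geometry. Unlike the usual normal forms, our reduction makes no change of coordinates, and this is why it can accommodate arbitrary semialgebraic $X$, $\Theta$ and $D$.

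Section 2 states the tools. Section 3 proves the stability theorem for a wider class of systems. Section 4 treats vector optimization, games, inequality (\ref{gra}) and optimality conditions.

\section{Concepts and tools}

We use the following facts from \cite[Chapter 2]{BCR}. Sets defined by first-order formulas in semialgebraic conditions are semialgebraic. Every semialgebraic set is a finite union of smooth submanifolds, each semialgebraically diffeomorphic to some $\R^s$. A semialgebraic set of dimension $s$ lies in the complex zero set of a real polynomial map, and this zero set can be taken of complex dimension $s$.

Let $\mathcal{O}_{\overline{v}}$ be the ring of real analytic germs at $\overline{v}\in\R^N$. The multiplicity of a zero $\overline{v}$ of an analytic map $c$ is $\dim_{\R}\mathcal{O}_{\overline{v}}/(c)$, where $(c)$ is the ideal generated by the components of $c$. If $c$ is polynomial of degree at most $a\geq1$ and has finitely many complex zeros, then the sum of these multiplicities is at most $a^N$, by B\'ezout's inequality.

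The next statement is a form of the Weierstrass preparation theorem.

\begin{pr}\label{prep}
Let $c(y,v)$ be a real analytic map near $(\overline{y},\overline{v})$, and let $\overline{v}$ be a zero of $c(\overline{y},\cdot)$ of finite multiplicity $\mu$. Then, for each coordinate $v_j$, the ideal $(c)\subset\mathcal{O}_{(\overline{y},\overline{v})}$ contains a monic polynomial in $v_j$ of degree $\mu$ with coefficients in $\mathcal{O}_{\overline{y}}$.
\end{pr}

Indeed, $\mathcal{O}_{(\overline{y},\overline{v})}/(c)$ is generated by $\mu$ elements as an $\mathcal{O}_{\overline{y}}$-module \cite[Chapter III]{Mal}, and one applies the Cayley--Hamilton theorem to multiplication by $v_j$.

We also need Mather's division theorem with linear dependence on the dividend; see \cite{Mat} and \cite[Section 7.5]{Hor}. For $b\in\R^\nu$ put $\Gamma_b(t)=t^\nu+\sum_{i=0}^{\nu-1}b_it^i$.

\begin{thm}\label{div}
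Let $I$ be a bounded open interval. There are continuous linear operators $Q:C^\infty(\R)\rightarrow C^\infty(I\times I^\nu)$ and $R_i:C^\infty(\R)\rightarrow C^\infty(I^\nu)$ such that
\[
\psi(t)=Q\psi(t,b)\,\Gamma_b(t)+\sum_{i=0}^{\nu-1}R_i\psi(b)\,t^i\qquad (t\in I,\ b\in I^\nu).
\]
\end{thm}

Continuous linear operators preserve smooth dependence on parameters. We may therefore divide $\psi\in\mathcal{C}$ in $v_1$, then divide the coefficients of the remainder in $v_2$, and so on. For $v\in I^N$ and $b=(b^1,\ldots,b^N)\in I^{\nu N}$ this gives
\begin{equation}
\psi(v)=R_\psi(b)(v)+\sum_{j=1}^N Q_{\psi,j}(v,b)\,\Gamma_{b^j}(v_j),\qquad R_\psi(b)\in\mathcal{P}_{N\nu}. \label{division}
\end{equation}
The maps $R_\psi$ and $Q_{\psi,j}$ are smooth, and they are linear in $\psi$. On given compact sets, their $C^1$ norms are at most $M\|\psi\|_k$, for some $M$ and $k$ independent of $\psi$.

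The last tool combines the existence of Lipschitz stratifications with the Lipschitz isotopy lemma. These results go back to Mostowski \cite{Mos}, and the real version used here is due to Parusi\'nski \cite[Section 1]{Par}.

\begin{thm}\label{iso}
Let $B\subset\R^m$ and $W\subset\R^s$ be closed balls, and let $\mathcal{G}\subset B\times W$ be semialgebraic. There is a finite Whitney stratification of $B\times W$ by analytic manifolds, with $\mathcal{G}$ a union of strata, that has the following property.

If $\overline{w}\in\inte W$ is a regular value of the projection of every stratum to $\R^s$, then there are a neighborhood $W'$ of $\overline{w}$ and a bi-Lipschitz homeomorphism $(\xi,w)\mapsto(\sigma(\xi,w),w)$ of $B\times W'$ such that $\sigma(\xi,\overline{w})=\xi$ and
\[
(\xi,w)\in\mathcal{G}\iff(\sigma(\xi,w),\overline{w})\in\mathcal{G}.
\]
\end{thm}

By Sard's theorem, almost every $\overline{w}\in W$ satisfies this hypothesis.

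\section{Stability of constraint systems}

We first describe the class of systems. Write $jh(v)=(h(v),\nabla h(v))$. Fix a linear map $\zeta:\R^m\rightarrow\R^N$ and put $J_h(\xi)=(\xi,jh(\zeta\xi))$ for $\xi\in\R^m$.

\begin{df}\label{sys}
An elementary condition on $(\xi,h)$ has one of two forms:

(A) $J_h(\xi)\in E$, where $E$ is semialgebraic;

(B) there exists $v\in\R^N$ with $(v-\alpha\xi,\ h(v)-\beta J_h(\xi))\in E$, where $\alpha,\beta$ are linear maps and $E\subset\R^N\times\R^q$ is a semialgebraic set with bounded projection on $\R^N$.

An admissible system consists of a bounded semialgebraic set $\Omega\subset\R^m$ and a finite Boolean combination of elementary conditions. Its solution set $G(h)$ is the set of $\xi\in\Omega$ that satisfy this combination.
\end{df}

In the applications, (A) expresses feasibility and (B) expresses the existence of a better point $v$. The first lemma shows that it suffices to look for $v$ among the solutions of a condition of codimension $N$.

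\begin{lm}\label{witness}
For every semialgebraic set $E\subset\R^N\times\R^q$ there is a semialgebraic set $\Sigma\subset E\times\R^{q\times N}$, of dimension at most $q+qN$, with the following property. If the graph of $h\in\mathcal{C}$ meets $E$, then $(v,jh(v))\in\Sigma$ for some $v$.
\end{lm}

\noindent\textbf{Proof.} By taking finite unions, we may suppose that $E$ is a submanifold with a semialgebraic diffeomorphism $\phi:E\rightarrow\R^s$. If $s\leq q$, take $\Sigma=E\times\R^{q\times N}$.

Let $s>q$. Put $\omega=|\phi|^2$ and $y_0=\phi^{-1}(0)$. For $y\in E\setminus\{y_0\}$, the space $L_y=\ker d\omega(y)\subset T_yE$ has dimension $s-1$. Let $\Sigma$ consist of the pairs $(y,A)\in E\times\R^{q\times N}$ such that
\[
y=y_0\qquad\text{or}\qquad L_y+\Gr A\neq\R^{N+q}.
\]
The first alternative gives a set of dimension $qN$. The second means that $A^T\lambda=-\tau$ for some $(\tau,\lambda)\in L_y^\perp$ with $|\lambda|=1$. For fixed $y$, these pairs $(\tau,\lambda)$ form a set of dimension at most $N+q-s$, and each imposes $N$ independent linear equations on $A$. Hence
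\[
\dim\Sigma\leq s+(N+q-s)+(qN-N)=q+qN.
\]

Suppose that $\Gr h$ meets $E$. Since $\Gr h$ is closed and $\omega$ has compact sublevel sets, $\omega$ attains its minimum over $E\cap\Gr h$ at some $y=(v,h(v))$. Put $A=\nabla h(v)$ and assume that $(y,A)\notin\Sigma$. Then $E$ and $\Gr h$ are transversal at $y$. Near $y$, their intersection is a manifold whose tangent space $T_yE\cap\Gr A$ has dimension $s-q$. By minimality, this space lies in $L_y\cap\Gr A$, which has dimension $s-q-1$. This is a contradiction.$\hfill\square$

\medskip

For a typical polynomial, such a condition has finitely many solutions, even after an arbitrary translation.

\begin{lm}\label{finite}
Let $V\subset\mathbb{C}^N\times\mathbb{C}^q\times\mathbb{C}^{q\times N}$ be an algebraic set of dimension at most $\kappa:=q+qN$, and let $\ell\geq2(N+q)+1$. Then, for almost every $h\in\mathcal{P}_\ell$, the set
\begin{equation}
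\{v\in\mathbb{C}^N\mid(v-a,\ h(v)-a',\ \nabla h(v))\in V\} \label{zeros}
\end{equation}
is finite for all $(a,a')\in\mathbb{C}^N\times\mathbb{C}^q$.
\end{lm}

\noindent\textbf{Proof.} We may suppose that $V$ is irreducible. Put $s=N+q+1$. If the algebraic set (\ref{zeros}) is infinite, then some coordinate $v_i$ takes on it all but finitely many complex values. In particular, it takes $s$ distinct integer values $t_1,\ldots,t_s$. Moreover, the $i$th coordinate is then nonconstant on $V$, so its level sets in $V$ have dimension at most $\kappa-1$.

Fix such an index $i$ and such integers. Let $Z$ be the algebraic set of all $(a,a',v^1,\ldots,v^s,h)$, with $h$ a complex polynomial map of degree at most $\ell$, such that
\[
v^j_i=t_j,\qquad y^j:=(v^j-a,\ h(v^j)-a',\ \nabla h(v^j))\in V\qquad(j=1,\ldots,s).
\]
The possible tuples $(a,a',y^1,\ldots,y^s)$ form a set of dimension at most $N+q+s(\kappa-1)$. Each of them prescribes the points $v^j$ and the values $jh(v^j)$. These $s\kappa$ linear conditions on $h$ are independent. Indeed, any values can be attained by a map $\sum_j\lambda_j(v_i)^2A_j(v)$ of degree at most $2s-1$, where the $\lambda_j$ are the Lagrange polynomials of the nodes $t_j$ and the $A_j$ are affine. Therefore
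\[
\dim Z\leq N+q+s(\kappa-1)+\dim\mathcal{P}_\ell-s\kappa=\dim\mathcal{P}_\ell-1.
\]
The corresponding maps $h$ thus lie in a proper complex algebraic set, whose real points form a null set. There are countably many choices of $i,t_1,\ldots,t_s$, and the conclusion follows.$\hfill\square$

\medskip

Now fix an admissible system, and a closed ball $B\subset\R^m$ with $\cl\Omega\subset\inte B$. Number the conditions of type (B) by $i=1,\ldots,i_0$, with data $E_i,\alpha_i,\beta_i$. Let $\Sigma_i$ be given by Lemma \ref{witness} for $E_i$. Choose a real polynomial map $c_i$ whose complex zero set $V_i$ contains $\Sigma_i$ and has dimension at most $q+qN$.

We say that a polynomial map is \emph{of finite type} if it satisfies the conclusion of Lemma \ref{finite} for all the sets $V_i$. Such maps are dense in $\mathcal{C}$. The next result is the main step.

\begin{pr}\label{subst}
Let $h_0$ be of finite type. There are integers $\ell,k$, constants $M,\delta>0$ and a closed ball $W\subset\mathcal{P}_\ell$ centered at $h_0$ with the following property. For each $\overline{h}\in W$ one can assign to every $h\in\mathcal{C}$ with $\|h-\overline{h}\|_k<\delta$ a smooth map $\Pi_h:\R^m\rightarrow\mathcal{P}_\ell$ so that:

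(i) $\xi\in G(h)$ if and only if $\xi\in G(\Pi_h(\xi))$;

(ii) $\Pi_{\overline{h}}\equiv\overline{h}$, and $\Pi_h(\xi)=\overline{h}$ for $\xi\notin\inte B$;

(iii) $|\Pi_h(\xi)-\Pi_{h'}(\xi)|\leq M\|h-h'\|_k$ and $|\nabla\Pi_h(\xi)|\leq M\|h-\overline{h}\|_k$ for all such $h,h'$ and all $\xi$.
\end{pr}

\noindent\textbf{Proof.} Choose a closed ball $U\subset\R^N$ that contains, for every $\xi\in B$, the point $\zeta\xi$ and all $v$ for which $v-\alpha_i\xi$ lies in the projection of $E_i$ for some $i$. Define
\begin{align*}
c_0[h](\xi,v)&=v-\zeta\xi,\\
c_i[h](\xi,v)&=c_i\bigl(v-\alpha_i\xi,\ h(v)-\beta_iJ_h(\xi),\ \nabla h(v)\bigr)\qquad(1\leq i\leq i_0),\\
\gamma_h(\xi,v)&=\min_{0\leq i\leq i_0}|c_i[h](\xi,v)|.
\end{align*}
Let $\mathcal{N}$ be the convex set of all $h\in\mathcal{C}$ with $|jh-jh_0|\leq1$ on $U$.

\smallskip

\emph{Step 1: a comparison principle.} We claim that there is $\eta>0$ with the following property. If $\xi\in B$ and $h,h'\in\mathcal{N}$ satisfy
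\begin{equation}
|jh(v)-jh'(v)|\leq\eta\,\gamma_h(\xi,v)\qquad\text{for all }v\in U, \label{close}
\end{equation}
then
\begin{equation}
\gamma_h(\xi,\cdot)\leq2\gamma_{h'}(\xi,\cdot)\ \text{ on }U,\qquad\text{and}\qquad\xi\in G(h)\iff\xi\in G(h'). \label{same}
\end{equation}

Taking $v=\zeta\xi$ in (\ref{close}) gives $J_h(\xi)=J_{h'}(\xi)$. So the conditions of type (A) have the same truth value for $h$ and $h'$. The arguments of the maps $c_i$ stay in a fixed bounded set, on which these maps are Lipschitz. Hence, for a sufficiently small $\eta$, relation (\ref{close}) implies
\[
|c_i[h](\xi,v)-c_i[h'](\xi,v)|\leq\tfrac12\gamma_h(\xi,v)\qquad(v\in U,\ 0\leq i\leq i_0).
\]
This proves the inequality in (\ref{same}).

Suppose that the $i$th condition of type (B) holds for one of the maps $h,h'$. Apply Lemma \ref{witness} to the corresponding translate of that map. We obtain $v\in U$ which realizes the condition for that map, and at which $c_i[h](\xi,\cdot)$ or $c_i[h'](\xi,\cdot)$ vanishes. In both cases $\gamma_h(\xi,v)=0$, so $h(v)=h'(v)$ by (\ref{close}). The same $v$ therefore realizes the condition for the other map. All elementary conditions have the same truth value for $h$ and $h'$, and the claim is proved.

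\smallskip

\emph{Step 2: monic polynomials dominated by $\gamma$.} The maps $c_i[h_0](\xi,\cdot)$ have finitely many complex zeros, and their degrees are bounded independently of $\xi$. By B\'ezout's inequality, there is an integer $\mu$ such that, for every $\xi$, the multiplicities of their real zeros, summed over all zeros and all $i$, total at most $\mu$. This integer depends only on $h_0$ and the system. Now fix $\ell\geq\max(\deg h_0,2N\mu)$.

Let $\overline{\xi}\in\cl\Omega$ and $1\leq j\leq N$. For each $i$ and each zero $\overline{v}\in U$ of $c_i[h_0](\overline{\xi},\cdot)$, apply Proposition \ref{prep} to the polynomial map
\[
((\xi,\pi),v)\mapsto c_i[\pi](\xi,v),\qquad\pi\in\mathcal{P}_\ell,
\]
at $((\overline{\xi},h_0),\overline{v})$. Multiply together the resulting monic polynomials in $v_j$, and multiply by a power of $v_j$ to reach degree $\mu$. We obtain a monic polynomial $w_j(\xi,\pi;v_j)$ of degree $\mu$, with coefficients analytic near $(\overline{\xi},h_0)$.

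There are closed balls $O\subset B$ and $W_1\subset\mathcal{P}_\ell$, centered at $\overline{\xi}$ and $h_0$, and a constant $M_1$ such that the coefficients are analytic near $O\times W_1$ and, for all $j$,
\begin{equation}
|w_j(\xi,\pi;v_j)|\leq M_1\gamma_\pi(\xi,v)\qquad(\xi\in O,\ \pi\in W_1,\ v\in U). \label{dom}
\end{equation}
To see this, fix $i$. Near a zero of $c_i[h_0](\overline{\xi},\cdot)$, the bound $|w_j|\leq M_1|c_i[\pi]|$ follows from membership in the ideal. On the rest of $U$, the function $|c_i[\pi]|$ is bounded away from zero when $O$ and $W_1$ are small.

Cover $\cl\Omega$ by the interiors of finitely many such balls $O$. Take a common $W_1$, so small that $|j\pi-jh_0|\leq1/2$ on $U$ for $\pi\in W_1$. Let $W$ be the concentric ball of half the radius.

\smallskip

\emph{Step 3: the local construction.} Fix one ball $O$ of the covering. Let $b(\xi,\pi)$ be the vector of the nonleading coefficients of $w_1^2,\ldots,w_N^2$. We use (\ref{division}) with $\nu=2\mu$, and with $I$ so large that $U\subset I^N$ and $b(O\times W_1)\subset I^{\nu N}$.

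For $\overline{h}\in W$ and $h\in\mathcal{C}$, put $\psi=h-\overline{h}$ and consider the equation
\begin{equation}
\pi=\overline{h}+R_\psi(b(\xi,\pi)),\qquad\pi\in W_1. \label{fix}
\end{equation}
Its right-hand side belongs to $\mathcal{P}_\ell$ by the choice of $\ell$. For suitable $k$ and $M_2$, the map $R_\psi\circ b$ has $C^1$ norm at most $M_2\|\psi\|_k$ on $O\times W_1$. Thus, if $\|\psi\|_k<\delta$ and $\delta$ is small, the right-hand side of (\ref{fix}) is a $1/2$-contraction of $W_1$ into its interior. Denote the fixed point by $\Pi_h^O(\xi)$. It is smooth on $\inte O$ by the implicit function theorem. Since $R_\psi$ is linear in $\psi$,
\begin{equation}
\Pi^O_{\overline{h}}\equiv\overline{h},\qquad
|\Pi_h^O-\Pi_{h'}^O|\leq2M_2\|h-h'\|_k,\qquad
|\nabla\Pi_h^O|\leq2M_2\|h-\overline{h}\|_k. \label{est}
\end{equation}

Let $\pi=\Pi_h^O(\xi)$. By (\ref{division}) and (\ref{fix}), for $v\in I^N$,
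\[
h(v)-\pi(v)=\sum_{j=1}^NQ_{\psi,j}(v,b(\xi,\pi))\,w_j(\xi,\pi;v_j)^2.
\]
After one differentiation in $v$, each term still contains a factor $w_j$. Increasing $k$ if necessary, we deduce from (\ref{dom}) that
\[
|jh(v)-j\pi(v)|\leq M_3\|\psi\|_k\,\gamma_\pi(\xi,v)\qquad(v\in U),
\]
with $M_3$ independent of $\xi$, $\overline{h}$ and $h$. Choose $k$ and $\delta$ common to all the balls $O$, and such that $M_3\delta\leq\eta/2$ and $\|\psi\|_k<\delta$ implies $h\in\mathcal{N}$. Step 1, applied to the pair $(\pi,h)$, gives $\gamma_\pi(\xi,\cdot)\leq2\gamma_h(\xi,\cdot)$. Consequently, (\ref{close}) holds with $h'=\Pi_h^O(\xi)$.

\smallskip

\emph{Step 4: gluing.} Choose smooth functions $\chi_O\geq0$, with compact supports in $\inte O$, whose sum is $1$ on $\cl\Omega$. Put
\[
\Pi_h(\xi)=\overline{h}+\sum_O\chi_O(\xi)\bigl(\Pi_h^O(\xi)-\overline{h}\bigr).
\]
Properties (ii) and (iii) follow from (\ref{est}). For fixed $\xi$ and $h$, the maps $h'\in\mathcal{N}$ that satisfy (\ref{close}) form a convex set. If $\xi\in\Omega$, then $\Pi_h(\xi)$ is a convex combination of such maps, and (\ref{same}) gives (i). If $\xi\notin\Omega$, both sides of (i) are false.$\hfill\square$

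\medskip

We can now prove the general stability theorem.

\begin{thm}\label{general}
For every admissible system there is an open dense set $\mathcal{U}\subset\mathcal{C}$ at every point of which $G$ is Lipschitz structurally stable. For $h\in\mathcal{U}$, the set $G(h)$ has a finite Whitney stratification by $C^\infty$ manifolds, and is the image of a semialgebraic set under a bi-Lipschitz homeomorphism of $\R^m$.
\end{thm}

\noindent\textbf{Proof.} Let $\mathcal{A}\subset\mathcal{C}$ be open and nonempty. It suffices to find a point of $\mathcal{A}$ with an open neighborhood on which the conclusions hold. Choose $h_0\in\mathcal{A}$ of finite type, apply Proposition \ref{subst}, and shrink $W$ so that $W\subset\mathcal{A}$. The set
\[
\mathcal{G}=\{(\xi,\pi)\in B\times W\mid\xi\in G(\pi)\}
\]
is semialgebraic. Stratify it as in Theorem \ref{iso}, choose a regular value $\overline{h}\in\inte W$, and take the corresponding $W'$ and $\sigma$. There is $\Lambda\geq1$ such that $\sigma$ is $\Lambda$-Lipschitz and
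\[
|\sigma(\xi,\pi)-\sigma(\xi',\pi)|\geq\Lambda^{-1}|\xi-\xi'|.
\]
Let $\mathcal{V}=\{h\mid\|h-\overline{h}\|_k<\delta\}$. Decrease $\delta$ so that $2\Lambda^2M\delta\leq1$ and the maps $\Pi_h$, $h\in\mathcal{V}$, take their values in $W'$. Define
\[
\Phi_h(\xi)=\sigma(\xi,\Pi_h(\xi))\qquad(\xi\in B).
\]
Since $\Pi_h$ is $M\delta$-Lipschitz,
\[
(2\Lambda)^{-1}|\xi-\xi'|\leq|\Phi_h(\xi)-\Phi_h(\xi')|\leq2\Lambda|\xi-\xi'|.
\]
The map $\Phi_h:B\rightarrow B$ is the identity on the boundary of $B$, so it is onto by Brouwer's theorem. Extend it by the identity outside $B$. It becomes a homeomorphism of $\R^m$ which, together with its inverse $T_h$, is $2\Lambda$-Lipschitz. Moreover, $T_{\overline{h}}$ is the identity and, for $\xi\in B$,
\[
\xi\in G(h)\iff(\xi,\Pi_h(\xi))\in\mathcal{G}\iff\Phi_h(\xi)\in G(\overline{h}).
\]
Thus $G(h)=T_h(G(\overline{h}))$, and $G(\overline{h})$ is semialgebraic. For $h,h'\in\mathcal{V}$ and $\xi'=T_{h'}(\xi)$ we also have
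\[
|T_h(\xi)-T_{h'}(\xi)|\leq2\Lambda|\Phi_{h'}(\xi')-\Phi_h(\xi')|\leq2\Lambda^2M\|h-h'\|_k.
\]
This proves stability at $\overline{h}$. The homeomorphisms $T_h\circ T_{h'}^{-1}$ give stability at any other $h'\in\mathcal{V}$.

Finally, the map $\xi\mapsto(\xi,\overline{h})$ is transversal to all strata. Transversality to a compact Whitney stratified set persists under $C^1$-small perturbations. Hence, for small $\delta$, the smooth map $\xi\mapsto(\xi,\Pi_h(\xi))$ is also transversal to them. The preimages of the strata contained in $\mathcal{G}$ form a finite Whitney stratification of $G(h)$; see \cite[Chapter I]{GWPL}.$\hfill\square$

\medskip

The homeomorphisms in Theorem \ref{general} cannot always be $C^1$ diffeomorphisms, as Whitney's example of four lines shows. On the unit disk of $\R^2$, consider the condition
\[
h_1h_2(h_1-h_2)(h_1-h_3h_2)=0,
\]
with $h$ close to $(\xi_1,\xi_2,3)$. The solution set consists of four arcs through the common zero $\xi_h$ of $h_1$ and $h_2$. In a suitable order, their tangents have cross-ratio $h_3(\xi_h)$. Up to the order of the arcs, a diffeomorphism preserves this number, but adding a constant to $h_3$ changes it.

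\section{Applications}

We begin with the model problem of the first section.

\medskip

\noindent\textbf{Proof of Theorem \ref{main}.} For the graph, take $\xi=(x,p)$, $\Omega=X\times P$, and let $\zeta$ be the identity. The condition $g(\xi)\in D$ is of type (A). The existence of a better feasible point is of type (B), with
\[
\alpha\xi=(0,p),\qquad\beta J_h(\xi)=(f(\xi),0),\qquad E=X\times\{0\}\times(-\Theta)\times D.
\]
Hence $G(h)$ is the solution set of an admissible system, and Theorem \ref{general} applies.

For the front, take $\xi=(y,p)$, $\Omega=\{|y|\leq R\}\times P$, $\zeta=0$, $\alpha\xi=(0,p)$ and $\beta J_h(\xi)=(y,0)$. Require that (B) hold for the set $X\times\{0\}\times\{0\}\times D$ and fail for the set $E$ above. This admissible system describes $\mathcal{F}(h)$ on the open set of data with $|f|<R$ on $X\times P$. These open sets cover $\mathcal{C}$, so Theorem \ref{general} gives an open dense set for $\mathcal{F}$ as well. We intersect the two sets.$\hfill\square$

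\medskip

The same argument applies to games. Let $X=\prod_\nu X^\nu$, with compact semialgebraic factors. Suppose that player $\nu$ minimizes $f_\nu(u^\nu,x^{-\nu},p)$ globally, subject to $u^\nu\in X^\nu$ and $g(u^\nu,x^{-\nu},p)\in D_\nu$, where $D_\nu$ is semialgebraic. Shared constraints are allowed. The existence of a profitable deviation is a condition of type (B), in which $\alpha$ replaces the block $x^\nu$ by zero and $\beta J_h(\xi)=(f(\xi),0)$. Therefore \emph{the graph of the generalized Nash equilibrium map over $P$ satisfies all the conclusions of Theorem \ref{general}.} So does the solution graph of a variational system $0\in h(x,p)+N(X,x)$, since this is a condition of type (A). Further smooth constraints on $(x,p)$, with semialgebraic target sets, can be added in every case, provided that their defining maps are counted among the data.

We now return to inequality (\ref{gra}).

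\begin{thm}\label{greg}
Consider an admissible system. Let $h$ belong to the set $\mathcal{U}$ of Theorem \ref{general}, let $k$ be as in Definition \ref{stable} at $h$, and let $\overline{\xi}\in G(h)$. Suppose that $Y\subset\mathcal{C}$ is a normed space on which $\|\cdot\|_k$ is continuous, for instance any finite-dimensional subspace. Define $H$ as in (\ref{defH}). Then there is $r>0$ such that
\[
d(\xi,G(h))\leq r\,d((\xi,0),\Gr H)\qquad\text{for all }\xi\text{ near }\overline{\xi}.
\]
Moreover, for every Lipschitz function $F:\R^m\rightarrow\R$, the value $\inf_{G(h')}F$ is Lipschitz in $h'$ near $h$, with respect to $\|\cdot\|_k$.
\end{thm}

\noindent\textbf{Proof.} We use the sum norm on $\R^m\times Y$. Since $d((\xi,0),\Gr H)\leq|\xi-\overline{\xi}|$, for $\xi$ near $\overline{\xi}$ this distance can be computed using only pairs $(\xi',\psi)\in\Gr H$ with $\|\psi\|_k<\delta$. For such a pair, $\xi'=T_{h+\psi}(\xi'')$ with $\xi''\in G(h)$. Hence
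\[
d(\xi,G(h))\leq|\xi-\xi'|+|\xi'-\xi''|\leq|\xi-\xi'|+L\|\psi\|_k,
\]
and we take the infimum. The last assertion follows from $\inf_{G(h')}F=\inf_{G(h)}F\circ T_{h'}$.$\hfill\square$

\medskip

In the solid case, two derivatives of the perturbation suffice for the metric estimate. Consider $(P_p)$ with $D=-C$, and with $\Theta=K\setminus\{0\}$ or $\Theta=\inte K$. Here $K$ and $C$ are closed convex pointed semialgebraic cones with nonempty interior. The constraint $g$ may also be absent. Put $\mathcal{K}=K\times C$ and, for $\xi=(x,p)$,
\[
\Delta_h(\xi,u)=\bigl(f(u,p)-f(x,p),\ g(u,p)\bigr).
\]
Among the points $\xi\in X\times P$ with $g(\xi)\in-C$, define the strict and the relaxed solutions by
\begin{align*}
\xi\in G^-(h)&\iff\Delta_h(\xi,u)\notin-\mathcal{K}\ \text{ for all }u\in X\setminus\{x\},\\
\xi\in G^+(h)&\iff\Delta_h(\xi,u)\notin-\inte\mathcal{K}\ \text{ for all }u\in X.
\end{align*}
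These definitions make sense for continuous data, and $G^-(h)\subset G(h)\subset G^+(h)$. The set $G^+(h)$ is compact and is the solution set of an admissible system. Let $\mathcal{U}^+$ be the open dense set given by Theorem \ref{general} for this system.

For a $C^2$ map $\psi$, let $[\psi]_2$ be the maximum of the norms of $\psi$, $\nabla_x\psi$ and $\nabla_x^2\psi$ on $(\operatorname{conv}X)\times P$. We write $d_H$ for the Hausdorff distance, with $d_H(\emptyset,\emptyset)=0$.

\begin{thm}\label{solid}
In the solid case, let $h\in\mathcal{U}^+$. Then $\cl G^-(h)=\cl G(h)=G^+(h)$. Moreover, there are $r,\varepsilon_0>0$ such that
\[
d_H(G(h+\psi),G(h))\leq r\,[\psi]_2
\]
for every $C^2$ map $\psi$ with $[\psi]_2<\varepsilon_0$.
\end{thm}

\noindent\textbf{Proof.} Let $k,\delta,L$ and $T$ be as in Definition \ref{stable}, for $G^+$ at $h$. Choose $e$ such that the closed unit ball around $e$ lies in $\inte\mathcal{K}$. Let $[\psi]_2<\varepsilon<\varepsilon_0$. For $\xi=(x,p)\in X\times P$, define two elements of $\mathcal{P}_2$, independent of the parameter variable, by
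\[
\pi_\xi^\pm(u)=\psi(\xi)+\nabla_x\psi(\xi)(u-x)\pm\varepsilon|u-x|^2e.
\]
We have $\|\pi_\xi^\pm\|_k\leq M\varepsilon$, with $M$ independent of $\xi$, $\psi$ and $\varepsilon$. Take $\varepsilon_0=\delta/M$ and $r=LM$.

By Taylor's formula, the vectors $\pi_\xi^+(u)-\psi(u,p)$ and $\psi(u,p)-\pi_\xi^-(u)$ lie in $\inte\mathcal{K}$ for $u\in X\setminus\{x\}$. They vanish for $u=x$. Therefore
\begin{align}
\xi\in G^+(h+\psi)&\ \Longrightarrow\ \xi\in G^+(h+\pi_\xi^+),\label{up}\\
\xi\in G^+(h+\pi_\xi^-)&\ \Longrightarrow\ \xi\in G^-(h+\psi).\label{down}
\end{align}
By (\ref{up}) and stability, every point of $G^+(h+\psi)$ is within $r\varepsilon$ of $G^+(h)$.

Conversely, let $\overline{\xi}\in G^+(h)$. Extend $\xi\mapsto\pi_\xi^-$ continuously to $\R^N$, with values in the closed convex set $\{\pi\in\mathcal{P}_2\mid\|\pi\|_k\leq M\varepsilon\}$. The map
\[
\xi\mapsto T_{h+\pi_\xi^-}(\overline{\xi})
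\]
is continuous and takes its values in the closed ball of radius $r\varepsilon$ around $\overline{\xi}$. By Brouwer's theorem it has a fixed point $\xi$ in that ball. Then $\xi\in G^+(h+\pi_\xi^-)\subset X\times P$, and (\ref{down}) gives $\xi\in G^-(h+\psi)$.

Letting $\varepsilon\downarrow[\psi]_2$, we see that every set between $G^-(h+\psi)$ and $G^+(h+\psi)$ is within Hausdorff distance $r[\psi]_2$ of $G^+(h)$. The case $\psi=0$ gives the assertion on closures, and the estimate follows.$\hfill\square$

\medskip

In particular, for $h\in\mathcal{U}^+$ the graphs of the Pareto and the weak Pareto solution maps have the same closure. For a scalar objective, $(x,p)\in G^-(h)$ means that $S_h(p)=\{x\}$. In that case the optimistic and the pessimistic bilevel values agree for every continuous upper objective $F$:
\[
\inf_{(x,p)\in G(h)}F(x,p)=\inf_{p\in P,\ S_h(p)\neq\emptyset}\ \sup_{x\in S_h(p)}F(x,p).
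\]

The second derivatives in Theorem \ref{solid} cannot be omitted, even for generic data. Take $X=[0,1]$, $P=[-1,1]^2$, and any scalar $f$ sufficiently close to $x^3+p_1x^2+p_2x$. On $X\times P$ we then have $5\leq f_{xxx}\leq7$, and $f_{xx}$ is $7$-Lipschitz. By the inverse function theorem, for each small $t>0$ there is $p(t)\in P$ with $f_x=f_{xx}=0$ at $(t,p(t))$. Put
\[
\psi_t(x)=\tfrac76\max(t-x,0)^3.
\]
Taylor's formula gives $(t,p(t))\in G(f+\psi_t)$, and the $C^1$ norm of $\psi_t$ on $X$ is $O(t^2)$. Suppose that some $(x,p)\in G(f)$ were within $t/10$ of $(t,p(t))$. Then $0.9t\leq x<1$, $f_x(x,p)=0$ and $f_{xx}(x,p)\leq0.7t$, so
\[
f(0,p)-f(x,p)\leq0.35\,tx^2-\tfrac56x^3<0,
\]
which is impossible. Hence $d_H(G(f+\psi_t),G(f))\geq t/10$.

Finally, for generic solid lower levels the multiplier rule of \cite{DS} holds without any further qualification condition. Below, $\partial$ and $D^\ast$ denote the limiting subdifferential and coderivative, and
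\[
H^+(\xi)=\{\pi\in\mathcal{P}_2\mid\xi\in G^+(h+\pi)\}.
\]

\begin{thm}
In the solid case, let $h\in\mathcal{U}^+$. Let $F:\R^N\rightarrow\R^s$ be locally Lipschitz, and let $K_1\subset\R^s$ be a closed convex pointed cone with nonempty interior and dual cone $K_1^\ast$. Suppose that $\overline{\xi}$ is a local weak minimizer of $F$ on $G(h)$ with respect to $K_1$. Then, for every $e\in\inte K_1$, there are $z^\ast\in K_1^\ast$ with $z^\ast(e)=1$ and $y^\ast\in\mathcal{P}_2^\ast$ such that
\[
0\in\partial(z^\ast\circ F)(\overline{\xi})+D^\ast H^+(\overline{\xi},0)(y^\ast).
\]
\end{thm}

\noindent\textbf{Proof.} In finite dimensions, \cite[Theorem 4.3]{DS} gives this inclusion at any local weak minimizer of a locally Lipschitz map subject to $0\in H^+(\xi)$, provided that $H^+$ has closed graph and satisfies (\ref{gra}) near that point. Since $F$ is continuous and $\cl G(h)=G^+(h)$, the point $\overline{\xi}$ is such a minimizer. The graph of $H^+$ is closed by its definition, and (\ref{gra}) holds by Theorem \ref{greg}.$\hfill\square$

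\medskip

Some questions remain open. The order $k$ in Theorem \ref{general} may depend on the data, and the proof gives no practical test for membership in $\mathcal{U}$. Also, Definition \ref{sys} does not allow nested quantifiers over the arguments of the data. It covers the feasible set of a bilevel program, but not that of a general program with three levels.

\end{document}
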